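# LARGE SYSTEM FORMULAS BOUND THE MUTUAL INFORMATION AT EVERY SIZE FOR REAL GAUSSIAN AND ROTATIONALLY INVARIANT MATRICES IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized Approximate Message Passing (GAMP) and Vector AMP (VAMP) update their variances by rules derived in a large system limit (LSL). The potentials of these rules, the replica formulas, predict the mutual information of a linear model when both dimensions grow. We show that, for real matrices and additive Gaussian noise, one direction of this prediction needs no limit. For every size, every noise level and every prior, including priors with dependent components, the mutual information averaged over the matrix is at most the LSL formula, with no error term. This holds for independent zero-mean Gaussian rows with arbitrary covariances, and for right-rotationally invariant matrices with arbitrary spectrum. Both bounds follow from a new monotonicity property of extrinsic precisions under a random rotation. For Gaussian priors, and isotropic Gaussian rows or rotationally invariant matrices, we also show that the LSL mean squared error never exceeds the true one. The error-free bound fails for complex Gaussian and for $\pm1$ entries. For $M$ i.i.d. real rows of any law with finite second moments, in white Gaussian noise, it holds up to $\frac12+\frac14\ln M$ nats.

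## 1. INTRODUCTION

Consider the recovery of a signal $\boldsymbol x$ from $\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol v$, where $\mathbf A$ is a known $M\times N$ matrix and $\boldsymbol v$ is Gaussian noise. GAMP [2] approximates the posterior by iterating on means and variances. Its fixed points are stationary points of an LSL of the Bethe free energy [3]. VAMP [4] plays the corresponding role for rotationally invariant matrices. In both cases the averaged variance recursion has a potential, whose minimum is the replica prediction for the mutual information [5], [6], [7], [8].

Thomas, Zhao and Slock [1] study the variance subsystem of GAMP for independent, non-identically distributed (n.i.i.d.) priors and rows. For Gaussian priors they identify its limit with the Minimum Mean Squared Error (MMSE) as $M,N\to\infty$. This leaves open what the subsystem says about a system of finite size, or about a non-Gaussian prior.

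The closest rigorous results are asymptotic: 1) deterministic equivalents for Gaussian priors and n.i.i.d. matrices [9], [10], 2) for i.i.d. matrices and i.i.d. priors, the replica formula as a limiting upper bound [11] and as the exact limit [12], [13], 3) for rotationally invariant matrices and i.i.d. priors, the exact limit for certain matrix products [14] or under a high temperature condition [15]. Their error terms vanish only after division by the dimension.

### 1.1. Contributions of this paper

All results concern real matrices and additive Gaussian noise.

- For independent zero-mean Gaussian rows, the GAMP potential bounds the mutual information for every prior and every size. If the prior has finite second moments, the true posterior variances satisfy the GAMP output update as an inequality (Theorem 1).
- For right-rotationally invariant matrices, the VAMP potential bounds the mutual information for every prior, spectrum and size (Theorem 2).
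- Both results follow from an inequality between the MMSEs of two randomly rotated modes (Theorem 3).
- For Gaussian priors, and isotropic Gaussian rows or rotationally invariant matrices, the LSL error is a lower bound on the MMSE (Theorem 4).
- For i.i.d. rows of any law with finite second moments and white noise, the GAMP bound holds up to a logarithmic term (Theorem 5).

## 2. SYSTEM MODEL

We consider

$$\mathbf z=\mathbf A\boldsymbol x,\qquad \boldsymbol y=\mathbf z+\boldsymbol v,\qquad \boldsymbol v\sim\mathcal N(\mathbf 0,\mathbf D(\boldsymbol\sigma^2)),\tag{1}$$

where $\boldsymbol x\in\mathbb R^N$, $\mathbf A$ and $\boldsymbol v$ are independent, $\mathbf D(\cdot)$ forms a diagonal matrix, and all $\sigma_k^2>0$. The rows of $\mathbf A$ are $\boldsymbol a_k^T$. Information is measured in nats.

For $\boldsymbol\Gamma\succeq\mathbf 0$ and an independent $\boldsymbol w\sim\mathcal N(\mathbf 0,\mathbf I)$, put $\mathbf r=\boldsymbol\Gamma^{1/2}\boldsymbol x+\boldsymbol w$ and

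$$\mathcal I(\boldsymbol\Gamma)=I(\boldsymbol x;\mathbf r),\qquad \mathbf C=\mathrm{cov}(\boldsymbol x|\mathbf r),\qquad \bar{\mathbf C}(\boldsymbol\Gamma)=\mathbb E\,\mathbf C.\tag{2}$$

By sufficiency, $I(\boldsymbol x;\boldsymbol y|\mathbf A)=\mathbb E\,\mathcal I(\boldsymbol\Gamma_A)$ with $\boldsymbol\Gamma_A=\mathbf A^T\mathbf D(\boldsymbol\sigma^2)^{-1}\mathbf A$. We use three standard facts.

*Chain rule.* The matrices $\boldsymbol\Gamma$ of observations with independent noises add. Hence $\mathcal I(\boldsymbol\Gamma_0+\boldsymbol\Gamma)-\mathcal I(\boldsymbol\Gamma_0)$ is the average of $\mathcal I(\boldsymbol\Gamma)$ computed with the posterior of the first observation as prior.

*Derivatives* [16], [17]. For bounded $\boldsymbol x$, the functions $\mathcal I$ and $\bar{\mathbf C}$ are continuous on $\boldsymbol\Gamma\succeq\mathbf 0$ and smooth on $\boldsymbol\Gamma\succ\mathbf 0$. In any symmetric direction $\boldsymbol\Delta$,

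$$\partial_{\boldsymbol\Delta}\mathcal I=\tfrac12\mathrm{tr}(\boldsymbol\Delta\bar{\mathbf C}),\qquad \partial_{\boldsymbol\Delta}\bar{\mathbf C}=-\mathbb E(\mathbf C\boldsymbol\Delta\mathbf C).\tag{3}$$

In integrated form, these identities extend by continuity to singular $\boldsymbol\Gamma$.

*Truncation.* Let the index $L$ refer to the prior conditioned on $\|\boldsymbol x\|\le L$, an event of probability $\pi_L$. Conditioning on the indicator of this event gives $\pi_L\mathcal I_L\le\mathcal I$. Lower semicontinuity of mutual information gives $\mathcal I\le\liminf_L\mathcal I_L$. By Fatou's lemma, it therefore suffices to prove our information bounds for bounded $\boldsymbol x$.

If $\mathbb E\|\boldsymbol x\|^2<\infty$, then also

$$\pi_L\bar{\mathbf C}_L\preceq\bar{\mathbf C}\preceq\pi_L\bar{\mathbf C}_L+4\,\mathbb E\big(\|\boldsymbol x\|^2\mathbb 1_{\{\|\boldsymbol x\|>L\}}\big)\mathbf I.\tag{4}$$

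The left inequality follows by revealing the indicator. The right one follows by using the estimator designed for the truncated prior, whose norm is at most $L$. So the variance inequalities (7) and (11) below also reduce to bounded $\boldsymbol x$.

## 3. PROPOSED BOUNDS

### 3.1. The GAMP potential

Let $\boldsymbol\Theta_k=\mathbb E(\boldsymbol a_k\boldsymbol a_k^T)$. For $\boldsymbol\tau_p\in[0,\infty)^M$ put $\tau_{s,k}=1/(\sigma_k^2+\tau_{p,k})$ and

$$J_G(\boldsymbol\tau_p)=\mathcal I\Big(\sum_{k=1}^M\tau_{s,k}\boldsymbol\Theta_k\Big)+\sum_{k=1}^M c(\sigma_k^2\tau_{s,k}),\qquad c(t)=\tfrac12(t-1-\ln t).\tag{5}$$

**Theorem 1.** *Let the rows $\boldsymbol a_k\sim\mathcal N(\mathbf 0,\boldsymbol\Theta_k)$ be real and independent. For all $M,N$, every prior and every $\boldsymbol\tau_p\in[0,\infty)^M$,*

$$I(\boldsymbol x;\boldsymbol y|\mathbf A)\le J_G(\boldsymbol\tau_p).\tag{6}$$

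*If moreover $\mathbb E\|\boldsymbol x\|^2<\infty$, then for each $k$,*

$$\mathbb E\,\mathrm{var}(z_k|\boldsymbol y,\mathbf A)\le\frac{\sigma_k^2\,\bar\tau_{p,k}}{\sigma_k^2+\bar\tau_{p,k}},\qquad \bar\tau_{p,k}=\mathbb E\,\mathrm{tr}\big(\boldsymbol\Theta_k\,\mathrm{cov}(\boldsymbol x|\boldsymbol y,\mathbf A)\big).\tag{7}$$

To see the connection with GAMP, take independent $x_i$ and independent matrix entries with variances $S_{ki}$. The first term of (5) is then a sum of scalar informations. By (3), the stationary points of $J_G$ solve

$$\boldsymbol\tau_p=\mathbf S\boldsymbol\tau_x,\qquad \tau_{s,k}=\frac1{\sigma_k^2+\tau_{p,k}},\qquad \tau_{x,i}=\mathrm{mmse}_i\big((\mathbf S^T\boldsymbol\tau_s)_i\big),\tag{8}$$

where $\mathrm{mmse}_i(\gamma)$ is the MMSE of $x_i$ in Gaussian noise of variance $1/\gamma$. This is the averaged variance subsystem of GAMP. For Gaussian priors it is the fixed point of [1, eq. (32)], with the squared entries replaced by their means. Since (6) holds for every $\boldsymbol\tau_p$, each iterate of (8) gives a valid bound, whether or not the iteration has converged.

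Inequality (7) would be elementary if $\bar\tau_{p,k}$ were computed without the $k$th measurement. Here it is computed from the full posterior, as in GAMP, which makes it smaller.

### 3.2. The VAMP potential

Let $\boldsymbol\Gamma_A$ have eigenvalues $\lambda_1,\dots,\lambda_N\ge0$. For $\theta>-\min_i\lambda_i$ define $\eta$, $\gamma\ge0$ and $J_V$ by

$$\eta=\frac1{\theta+\gamma}=\frac1N\sum_{i=1}^N\frac1{\theta+\lambda_i},\qquad J_V(\theta)=\mathcal I(\gamma\mathbf I)+\frac12\sum_{i=1}^N\ln\frac{\theta+\lambda_i}{\theta+\gamma}.\tag{9}$$

**Theorem 2.** *Let $\boldsymbol\Gamma_A=\mathbf U^T\mathbf D(\boldsymbol\lambda)\mathbf U$, with $\boldsymbol\lambda$ deterministic and $\mathbf U$ Haar distributed on the real orthogonal group. For every $N$, every prior and every $\theta>-\min_i\lambda_i$,*

$$I(\boldsymbol x;\boldsymbol y|\mathbf A)\le J_V(\theta).\tag{10}$$

Conditionally on the spectrum, this covers every right-rotationally invariant $\mathbf A$, including the ill-conditioned matrices simulated in [1].

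Let $R$ be the R-transform of the empirical law of the $\lambda_i$. Then $\gamma=R(-\eta)$, and the sum of logarithms in (9) equals $N\big(\int_0^\eta R(-t)\,dt-\gamma\eta\big)$. Indeed, both expressions vanish as $\eta\to0$ and have derivative $-N\eta\,d\gamma/d\eta$. Thus $\inf_\theta J_V$ is the replica formula of [7], [8]. For a nonconstant spectrum, $J_V$ is stationary exactly when $\mathrm{tr}\,\bar{\mathbf C}(\gamma\mathbf I)=N\eta$, which is the fixed point equation of the VAMP state evolution.

## 4. THE VARIANCE SUBSYSTEM AT FINITE SIZE

Let $\mathbf U$ be a random orthogonal matrix, independent of $\boldsymbol x$, with rows $\boldsymbol u_i^T$. Take $\boldsymbol\Gamma=\sum_i\lambda_i\boldsymbol u_i\boldsymbol u_i^T$ in (2) and write

$$C_{ij}=\boldsymbol u_i^T\mathbf C\boldsymbol u_j,\qquad f_i(\boldsymbol\lambda)=\mathbb E\,C_{ii}.$$

Expectations now include $\mathbf U$. The extrinsic precision of mode $i$ is $1/f_i-\lambda_i$. VAMP treats it as equal for all modes. We show that at finite size it is ordered like the $\lambda_i$.

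**Theorem 3.** *Let $\mathbb E\|\boldsymbol x\|^2<\infty$. Suppose that the law of $\mathbf U$ is unchanged when $\boldsymbol u_i,\boldsymbol u_j$ are rotated in their plane by any fixed angle, as holds for Haar $\mathbf U$. If $\lambda_i\le\lambda_j$, then*

$$f_j\le\frac{f_i}{1+(\lambda_j-\lambda_i)f_i}.\tag{11}$$

It is known that the extrinsic precision of a single mode increases with its own $\lambda$. This underlies the single crossing property [18], and a matrix version appears in [17]. Theorem 3 instead compares two different modes of one channel. For Gaussian priors, identity (13) below is a resolvent identity of the kind used in [19].

*Proof.* Take $(i,j)=(1,2)$. By (4) and continuity we may assume that $\boldsymbol x$ is bounded and all eigenvalues are positive. Only $\lambda_1$ and $\lambda_2$ will vary.

The posterior and the prior have the same null sets. Hence $f_a=0$ if and only if $\boldsymbol u_a^T\mathrm{cov}(\boldsymbol x)\boldsymbol u_a=0$ almost surely. This condition does not involve $\boldsymbol\lambda$, and a rotation by $\pi/2$ shows that it is the same for $a=1$ and $a=2$. If it holds, (11) is trivial. So assume $f_1,f_2>0$ and put

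$$d=\lambda_2-\lambda_1,\qquad F=\frac1{f_2}-\frac1{f_1}-d,\qquad K_{ab}=\mathrm{cov}(C_{aa},C_{bb}),\qquad Q=\mathbb E\,C_{12}^2.\tag{12}$$

We must show that $F\ge0$ when $d\ge0$.

*Step 1: a rotation identity.* Rotate the pair with $\dot{\boldsymbol u}_1=\boldsymbol u_2$ and $\dot{\boldsymbol u}_2=-\boldsymbol u_1$. Then $\dot{\boldsymbol\Gamma}=-d(\boldsymbol u_1\boldsymbol u_2^T+\boldsymbol u_2\boldsymbol u_1^T)$. By invariance, $\mathbb E\big(\boldsymbol u_1^T\bar{\mathbf C}(\boldsymbol\Gamma)\boldsymbol u_2\big)$ has derivative zero along this rotation. With (3), this reads

$$f_1-f_2=d\;\mathbb E\big(C_{11}C_{22}+C_{12}^2\big).\tag{13}$$

Dividing by $f_1f_2$ and subtracting $d$ gives

$$F=d\,\frac{K_{12}+Q}{f_1f_2}.\tag{14}$$

In particular, $F=0$ when $d=0$.

*Step 2: a transport equation.* By (3), $\partial f_a/\partial\lambda_b=-\mathbb E\,C_{ab}^2$. Therefore

$$\frac{\partial F}{\partial\lambda_1}=\frac{Q}{f_2^2}-\frac{K_{11}}{f_1^2},\qquad \frac{\partial F}{\partial\lambda_2}=\frac{K_{22}}{f_2^2}-\frac{Q}{f_1^2}.\tag{15}$$

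For $d>0$ we combine these derivatives and eliminate $Q$ by (14):

$$\begin{aligned}\frac1{f_1^2}\frac{\partial F}{\partial\lambda_1}-\frac1{f_2^2}\frac{\partial F}{\partial\lambda_2}&=\frac{2Q}{f_1^2f_2^2}-\frac{K_{11}}{f_1^4}-\frac{K_{22}}{f_2^4}\\&=\frac{2F}{d\,f_1f_2}-\mathrm{var}\Big(\frac{C_{11}}{f_1^2}+\frac{C_{22}}{f_2^2}\Big).\end{aligned}\tag{16}$$

*Step 3: a minimum principle.* Fix $0<\ell<\ell'$ and minimize $F$ over the compact triangle $\ell\le\lambda_1\le\lambda_2\le\ell'$. Suppose that the minimum is negative. Then $d>0$ at a minimizer, by Step 1. A small step in the direction $(f_1^{-2},-f_2^{-2})$ raises $\lambda_1$ and lowers $\lambda_2$, so it stays in the triangle. By (16), the derivative of $F$ in this direction is strictly negative. This contradicts minimality, so $F\ge0$ on every such triangle. ∎

We shall mostly use a linear consequence. Let $b_i=\theta+\lambda_i>0$ and $e_i=b_i^2f_i-b_i$. For $d=\lambda_j-\lambda_i\ge0$, (11) and the Cauchy–Schwarz inequality give

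$$b_j^2f_j\le\frac{(b_i+d)^2}{1/f_i+d}\le b_i^2f_i+d.$$

The outer inequality also holds if $f_i=0$. Hence, under the hypotheses of Theorem 3,

$$\lambda_i\le\lambda_j\ \Longrightarrow\ e_j\le e_i.\tag{17}$$

## 5. FINITE SYSTEM ANALYSIS WITH ROTATIONALLY INVARIANT A

*Proof of Theorem 2.* We may take $\boldsymbol x$ bounded and, by continuity, all $\lambda_i>0$. Consider

$$G(\boldsymbol\lambda)=2\,\mathbb E\,\mathcal I\big(\mathbf U^T\mathbf D(\boldsymbol\lambda)\mathbf U\big)-\sum_i\ln b_i\tag{18}$$

as a function of the variables $t_i=1/b_i$. By (3), $\partial G/\partial\lambda_i=f_i-1/b_i$, so $\partial G/\partial t_i=-e_i$.

Suppose that $t_i>t_j$, that is, $\lambda_i<\lambda_j$. Lower $t_i$ and raise $t_j$ at unit speed until they meet. Along this path, $G$ has derivative $e_i-e_j\ge0$ by (17). So replacing two of the $t_i$ by their average does not decrease $G$.

Repeatedly average the largest and the smallest $t_i$. The mean stays equal to $\eta$, and each step lowers $\sum_it_i^2$ by half the squared range. Hence all $t_i$ tend to $\eta$, and all $\lambda_i$ tend to $\gamma$. By continuity,

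$$G(\boldsymbol\lambda)\le G(\gamma\mathbf 1)=2\,\mathcal I(\gamma\mathbf I)-N\ln(\theta+\gamma),$$

which is (10). ∎

The proof also covers a fast transform. Let $N=2^n$ and $\mathbf U=\mathbf L_n\cdots\mathbf L_1$, where $\mathbf L_l$ rotates each pair of coordinates whose indices differ only in bit $l$, with all angles independent and uniform. Theorem 3 allows us to average the $t_i$ over the pairs of $\mathbf L_n$. Then $\mathbf L_n$ commutes with $\mathbf D(\boldsymbol\lambda)$ and drops out. After $n$ such rounds all $t_i$ equal $\eta$. So (10) holds for these random butterfly matrices too.

The noiseless limit of Theorem 2 restricts how Gaussian a random projection can be. Write $D_G(\cdot)$ for the Kullback–Leibler divergence of a random vector from the standard Gaussian vector of the same dimension.

**Corollary.** *Let $\mathbb E\|\boldsymbol x\|^2<\infty$. Let $\mathbf U_M$ consist of $M<N$ rows of an independent Haar orthogonal matrix, and let $\alpha=M/N$. Then*

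$$\mathbb E_{\mathbf U}\,D_G(\mathbf U_M\boldsymbol x)\ \ge\ D_G\big(\sqrt\alpha\,\boldsymbol x+\sqrt{1-\alpha}\,\boldsymbol w\big).\tag{19}$$

*Proof.* Take $\theta=1$, so that $t_i=1/(1+\lambda_i)$, and let $\xi_i=\sqrt{1-t_i}\,\boldsymbol u_i^T\boldsymbol x+\sqrt{t_i}\,w_i$. Expressing the entropy of $\boldsymbol\xi$ through $\mathcal I$ gives

$$2\,\mathbb E_{\mathbf U}D_G(\boldsymbol\xi)=-G(\boldsymbol\lambda)+\Big(\frac{\mathbb E\|\boldsymbol x\|^2}{N}-1\Big)\sum_i(1-t_i).$$

So replacing all $t_i$ by their mean does not increase the left side. Choose $t_i=\epsilon$ for $i\le M$ and $t_i=1$ otherwise. By data processing, $D_G(\boldsymbol\xi)\le D_G(\mathbf U_M\boldsymbol x)$. The mean of the $t_i$ tends to $1-\alpha$ as $\epsilon\to0$, which gives (19). ∎

## 6. FINITE SYSTEM ANALYSIS WITH N.I.I.D. A

*Proof of Theorem 1.* We take $\boldsymbol x$ bounded and first treat one row with identity covariance and noise variance $\sigma^2$.

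Pad $\boldsymbol x$ with zeros to dimension $n>N$, and let $\boldsymbol a\sim\mathcal N(\mathbf 0,\mathbf I_n)$. Padding changes none of the quantities in (6) and (7). Given $\|\boldsymbol a\|$, the matrix $\boldsymbol a\boldsymbol a^T/\sigma^2$ has the form required in Theorem 2, with $\lambda_1=\|\boldsymbol a\|^2/\sigma^2$ and all other eigenvalues zero.

*Information, one row.* Let $\tau_p>0$ and $\kappa=\tau_p\tau_s=1-\sigma^2\tau_s$. Choose $\theta=\|\boldsymbol a\|^2/\tau_p$. Then (9) gives

$$\gamma=\frac{\|\boldsymbol a\|^2\tau_s}{n-\kappa},\qquad \sum_i\ln\frac{\theta+\lambda_i}{\theta+\gamma}=-\ln(1-\kappa)+n\ln\Big(1-\frac\kappa n\Big)\le2c(\sigma^2\tau_s).$$

As $n\to\infty$, $\gamma\to\tau_s$ in $L^1$. The map $\gamma\mapsto\mathcal I(\gamma\mathbf I)$ is Lipschitz by (3) and does not depend on $n$. Theorem 2 therefore yields

$$\mathbb E\,\mathcal I(\boldsymbol a\boldsymbol a^T/\sigma^2)\le\mathcal I(\tau_s\mathbf I)+c(\sigma^2\tau_s).\tag{20}$$

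The case $\tau_p=0$ follows by continuity.

*Information, all rows.* Inequality (20) holds for every bounded prior. Apply it to the posterior law of $\boldsymbol\Theta_k^{1/2}\boldsymbol x$ given an observation with matrix $\boldsymbol\Gamma_0$ independent of $\boldsymbol a_k$. By the chain rule,

$$\mathbb E\,\mathcal I\big(\boldsymbol\Gamma_0+\boldsymbol a_k\boldsymbol a_k^T/\sigma_k^2\big)\le\mathbb E\,\mathcal I\big(\boldsymbol\Gamma_0+\tau_{s,k}\boldsymbol\Theta_k\big)+c(\sigma_k^2\tau_{s,k}).\tag{21}$$

Use (21) for $k=1,\dots,M$, with

$$\boldsymbol\Gamma_0=\sum_{l<k}\tau_{s,l}\boldsymbol\Theta_l+\sum_{l>k}\boldsymbol a_l\boldsymbol a_l^T/\sigma_l^2.$$

The inequalities telescope to (6).

*Variances.* Return to one padded row and put $\psi(t)=\sigma^2t/(\sigma^2+t)$, which is increasing and concave. Given $\|\boldsymbol a\|$, symmetry gives $f_2=\dots=f_n$, so

$$(n-1)f_2\le\mathbb E\big(\mathrm{tr}\,\mathbf C\,\big|\,\|\boldsymbol a\|\big).$$

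Theorem 3 with $(i,j)=(2,1)$ gives $\|\boldsymbol a\|^2f_1\le\psi(\|\boldsymbol a\|^2f_2)$. By Jensen's inequality,

$$\mathbb E(\boldsymbol a^T\mathbf C\boldsymbol a)\le\psi\Big(\mathbb E\,\frac{\|\boldsymbol a\|^2\,\mathrm{tr}\,\mathbf C}{n-1}\Big)\ \xrightarrow[n\to\infty]{}\ \psi(\mathbb E\,\mathrm{tr}\,\mathbf C),\tag{22}$$

because $\mathrm{tr}\,\mathbf C$ is bounded and $\|\boldsymbol a\|^2/(n-1)\to1$ in $L^1$. Apply (22) to the law of $\boldsymbol\Theta_k^{1/2}\boldsymbol x$ given all other rows and their measurements. A second use of Jensen's inequality gives (7). ∎

## 7. COMPARISON WITH THE LMMSE

For a Gaussian prior the MMSE estimator is linear (LMMSE), and the comparison extends to the estimation error. Let $\boldsymbol x\sim\mathcal N(\mathbf 0,\mathbf P^{-1})$, where $\mathbf P$ has eigenvalues $p_j>0$. The true error is $T=\mathbb E\,\mathrm{tr}\,\mathbf C$, with $\mathbf C=(\mathbf P+\boldsymbol\Gamma_A)^{-1}$. The LSL error is $T_*=\sum_j1/(p_j+\gamma)$, where $\gamma$ is specified in one of two ways:

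(a) The rows are independent $\mathcal N(\mathbf 0,s_k\mathbf I)$, and $\gamma=\sum_ks_k/(\sigma_k^2+s_kT_*)$. This is the GAMP fixed point (8).

(b) $\mathbf A$ is as in Theorem 2, and $(\theta,\gamma)$ satisfies (9) with $N\eta=T_*$. This is the VAMP fixed point.

**Theorem 4.** *For a Gaussian prior, in both cases (a) and (b), $T\ge T_*$ at every size.*

*Proof.* Whenever the $e_i$ are ordered as in (17), Chebyshev's sum inequality with weights $b_i^{-2}$ gives

$$\sum_i\lambda_i\Big(f_i-\frac1{b_i}\Big)\le\tilde\lambda\sum_i\Big(f_i-\frac1{b_i}\Big),\qquad \tilde\lambda=\frac{\sum_i\lambda_ib_i^{-2}}{\sum_ib_i^{-2}}.\tag{23}$$

Suppose that $T<T_*$. We first claim that

$$\mathbb E\,\mathrm{tr}(\boldsymbol\Gamma_A\mathbf C)\le\gamma T_*.\tag{24}$$

In case (a), (7) bounds the left side by $\sum_ks_kT/(\sigma_k^2+s_kT)$. This is increasing in $T$ and equals $\gamma T_*$ at $T=T_*$. In case (b), the right side of (23) is $\tilde\lambda(T-T_*)\le0$. So the left side of (24) is at most $\sum_i\lambda_i/b_i=N(1-\theta\eta)=\gamma T_*$.

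Next we exchange the roles of $\mathbf P$ and $\boldsymbol\Gamma_A$. In both cases, $\boldsymbol\Gamma_A$ has the law of $\mathbf U^T\mathbf D(\boldsymbol\lambda)\mathbf U$ with $\mathbf U$ Haar and independent of $\boldsymbol\lambda$. For $0<\epsilon<\min_jp_j$,

$$\mathbf U\mathbf C\mathbf U^T=\big[(\mathbf D(\boldsymbol\lambda)+\epsilon\mathbf I)+\mathbf U(\mathbf P-\epsilon\mathbf I)\mathbf U^T\big]^{-1}.$$

Given $\boldsymbol\lambda$, this is the posterior covariance of a Gaussian prior observed through a Haar rotated matrix with eigenvalues $p_j-\epsilon$. Apply (17) to this model with $\theta=\gamma+\epsilon$, and average over $\boldsymbol\lambda$. The ordering (17) then holds with $\lambda_j$ replaced by $p_j$, $b_j$ by $p_j+\gamma$, and $f_j$ by the $j$th diagonal entry of $\mathbb E\,\mathbf C$ in the eigenbasis of $\mathbf P$. So (23) gives, with a weighted mean $\tilde p>0$ of the $p_j$,

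$$\mathbb E\,\mathrm{tr}(\mathbf P\mathbf C)\le\sum_j\frac{p_j}{p_j+\gamma}+\tilde p\,(T-T_*)<N-\gamma T_*.\tag{25}$$

Adding (24) and (25) contradicts $\mathrm{tr}\big((\mathbf P+\boldsymbol\Gamma_A)\mathbf C\big)=N$. ∎

## 8. TIGHTNESS AND OTHER MATRIX ENSEMBLES

The bounds are sharp. In Theorem 2, the prior $\mathcal N(\mathbf 0,\theta^{-1}\mathbf I)$ gives equality for every $N$ and every spectrum.

In Theorem 1, take a bounded i.i.d. prior, i.i.d. $\mathcal N(0,1/N)$ entries and white noise. By [13], $I(\boldsymbol x;\boldsymbol y|\mathbf A)/N$ converges at fixed $M/N$ to the minimum of $J_G/N$ over constant vectors $\boldsymbol\tau_p$. This minimum depends on the dimensions only through $M/N$. Theorem 1 shows that the limit is also the supremum over all finite systems with that ratio.

The assumption of real Gaussian rows in Theorem 1 cannot simply be dropped. Let $M=N=1$, $\sigma^2=\mathbb E\,a^2=1$ and $x\sim\mathcal N(0,\rho)$. As $\rho\to\infty$,

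$$2\min_{\tau_p}J_G=\min_{\tau_p}\Big[\ln(1+\tau_p+\rho)-\frac{\tau_p}{1+\tau_p}\Big]=\ln\rho-1+o(1).\tag{26}$$

This is to be compared with $\mathbb E\ln(1+\rho|a|^2)=\ln\rho+\mathbb E\ln|a|^2+o(1)$. For real Gaussian $a$, $\mathbb E\ln|a|^2\approx-1.27$, in agreement with Theorem 1. For circular complex Gaussian $a$ it is about $-0.58$, and for $a=\pm1$ it is $0$. So the analogue of (6) fails in both of these cases.

For real i.i.d. rows, the failure is at most logarithmic.

**Theorem 5.** *Let the rows be real and i.i.d. with any law having a finite second moment matrix $\boldsymbol\Theta$, and let $\sigma_k^2=\sigma^2$ for all $k$. For every prior and every $\tau_p\ge0$,*

$$I(\boldsymbol x;\boldsymbol y|\mathbf A)\le J_G(\tau_p\mathbf 1)+\frac12\ln\frac{M!\,e^M}{M^M}\le J_G(\tau_p\mathbf 1)+\frac12+\frac14\ln M.\tag{27}$$

By (26), the additive term is optimal for $M=1$. The proof combines interpolation by randomly arriving measurements [20] with the random ordering idea of [21].

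*Proof.* Take $\boldsymbol x$ bounded. Let $H(n,s)$ be the information given by $n$ rows together with an observation with matrix $s\tau_s\boldsymbol\Theta$. Let $m=m(n,s)$ be the corresponding value of $\mathbb E\,\mathrm{tr}(\boldsymbol\Theta\mathbf C)$. By (3), the Gaussian maximum entropy bound and Jensen's inequality,

$$\partial_sH=\tfrac12\tau_sm,\qquad H(n+1,s)-H(n,s)\le\tfrac12\ln(1+m/\sigma^2).$$

Let $n_t$ be binomial with parameters $(M,t)$, and put $r_t=(M-n_t)/(M(1-t))$, so that $\mathbb E\,r_t=1$. We use $r\ln h\le\tau_sh+r\ln(r/\tau_s)-r$ with $h=\sigma^2+m$. For $0<t<1$,

$$\begin{aligned}\frac d{dt}\,\mathbb E\,H\big(n_t,M(1-t)\big)&\le\frac M2\,\mathbb E\big[r_t\ln(1+m/\sigma^2)-\tau_sm\big]\\&\le Mc(\sigma^2\tau_s)+\frac M2\,\mathbb E(r_t\ln r_t).\end{aligned}$$

The endpoint values are $\mathcal I(M\tau_s\boldsymbol\Theta)$ at $t=0$ and $I(\boldsymbol x;\boldsymbol y|\mathbf A)$ at $t=1$.

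Put $q=1-t$. The functions $\beta_k(q)=k\binom Mkq^{k-1}(1-q)^{M-k}$, $k=1,\dots,M$, are probability densities on $(0,1)$ and sum to $M$. Hence

$$M\int_0^1\mathbb E(r_t\ln r_t)\,dt=\sum_{k=1}^M\int_0^1\beta_k(q)\ln\frac{k}{Mq}\,dq=\ln\frac{M!}{M^M}+M.$$

This proves the first inequality in (27). The second follows from $M!\le e\sqrt M\,(M/e)^M$. ∎

## 9. CONCLUDING REMARKS

In Gaussian noise, the GAMP potential for real independent zero-mean Gaussian rows and the VAMP potential for real rotationally invariant matrices are upper bounds on the mutual information, for every prior and every size. They can therefore serve directly as finite-size converses. For example, a discrete signal of finite entropy satisfies $H(\boldsymbol x|\boldsymbol y,\mathbf A)\ge H(\boldsymbol x)-\inf J$, with $J=J_G$ or $J_V$ as appropriate. Both bounds come from the ordering of extrinsic precisions in Theorem 3.

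The results are one-sided and averaged over the matrix. They do not cover non-Gaussian output channels, and they do not address the convergence of the mean updates in [1].
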